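# Occam Factor Across the Complexity Gap: How Many Blocks Does the Evidence Find?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Pisano and Priebe score a rank-1 stochastic blockmodel (SBM) by its Bayesian evidence given the block memberships, which they estimate from the graph when necessary. We ask which model wins when all memberships, with any number of blocks, compete. For dense rank-1 graphs whose latent positions satisfy a mild crowding condition, we find the selected number of blocks up to a factor $1+o(1)$. On an Erdős–Rényi (ER) graph with $n$ vertices it is $(3\sqrt3\pi n/(5\log n))^{1/3}$, whatever the edge probability. On a random dot product graph (RDPG) whose latent distribution has dimension $\alpha\in(0,1]$ it has order $(n^{1+\alpha}/\log n)^{1/3}$. Even two spectrally estimated blocks defeat a true ER model, with log Bayes factor asymptotic to $n/\pi$. We also evaluate the evidence of the rank-1 RDPG up to a factor $1+o(1)$. For almost every graph, the usual Laplace approximation is asymptotically exact precisely when there are $o(n)$ blocks, and for the RDPG it is too large by the factor $e^{3/2}$.

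## 1 Introduction

Choosing a model for a network often amounts to deciding which vertices may be treated as alike. In the rank-1 SBM each block has one latent position, and edge probabilities are products of positions. One block gives the ER model, and one block per vertex gives the rank-1 RDPG. Wang, Pisano and Priebe (2023), hereafter WPP, derive priors for this family and compare its members by their evidence. When the memberships are unknown, they cluster a spectral embedding and compute the evidence as though the clusters were given. They prove that ER beats every rank-1 SBM on the complete graph, and they leave the evidence of the RDPG as an open problem.

Their theorem on the complete graph suggests a question. Every partition of the vertices is a candidate model with its own Occam factor. Which one wins on a typical graph?

Some overfitting should be expected. Optimizing over labels biases mixture estimates (Bryant and Williamson, 1978) and finds apparent communities in ER graphs (McDiarmid and Skerman, 2020). The usual criteria for the number of blocks therefore charge for the labels or sum over them (Côme and Latouche, 2015; Wang and Bickel, 2017; Hu et al., 2020). Papamichalis and Ruane (2026) compare the evidences of collapsed blockmodels, including degree-corrected ones, and Rajkowski (2019) studies the most probable partition in a Gaussian Dirichlet process mixture. We know of no result that locates the selected blockmodel when the Occam factor of the latent positions is the only penalty. We show that it lies polynomially far from both ends of the family. The constants come from high-resolution quantization (Panter and Dite, 1951), and the balance between fit and penalty resembles that for histograms chosen by stochastic complexity (Hall and Hannan, 1988).

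One must also ask whether the Laplace approximation used by WPP survives a growing number of blocks. Shun and McCullagh (1995) argued formally that models with crossed effects need a correction of constant order. Katsevich and Katsevich (2026) justify such corrections when the dimension is small compared with an effective sample size, defined through operator norms of derivatives. For the RDPG both quantities have order $n$, so their theorem does not apply. Similar corrections occur in the Fourier integrals that count graphs with given degrees (Barvinok and Hartigan, 2013), and the preprint arXiv:2612.27832 studies Laplace approximation for network models with additive random effects. We prove the Shun–McCullagh formula for the rank-1 family, uniformly over memberships that may depend on the graph.

Section 2 gives two uniform approximations to the evidence. Section 3 determines the selected model, and Section 4 discusses the consequences. All proofs are in the Appendix.

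## 2 Evidence for a Rank-1 SBM with Arbitrary Membership

Let $A$ be the adjacency matrix of an undirected graph on $n$ vertices, with self-loops permitted as in WPP. The entries $A_{ij}$, $i\le j$, are independent Bernoulli$(x_ix_j)$ variables. The true positions $x_i$ may depend on $n$ but lie in a fixed interval $[x_-,x_+]\subset(0,1)$. Put $\theta_i=\log x_i$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the membership, and "with high probability" means with probability tending to 1.

With $\psi(t)=-\log(1-e^t)$, the log-likelihood at $u\in(-\infty,0)^n$ is the concave function
$$\ell(u)=\sum_{i\le j}\big\{A_{ij}(u_i+u_j)-(1-A_{ij})\psi(u_i+u_j)\big\}.$$
Write $H(u)=-\nabla^2\ell(u)$. With high probability $\ell$ has a unique maximizer $\hat\theta$ (Lemma 1, Appendix A.6), and we set $\hat\ell=\ell(\hat\theta)$.

A *membership* $\tau$ is a partition of the vertices into $K$ nonempty blocks $B$. Let $Z$ be its $n\times K$ indicator matrix. WPP give the block positions independent Beta$(2,1)$ priors, which on the log scale have density $\rho(t)=2e^{2t}$ for $t<0$. The evidence is therefore
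$$E_\tau=\int_{(-\infty,0)^K}e^{F_\tau(t)}\,dt,\qquad F_\tau(t)=\ell(Zt)+\sum_B\log\rho(t_B).$$
For $K=1$ this is $E_{ER}$, the evidence of ER with a uniform prior on the edge probability. For $K=n$ it is $E_{RDPG}$.

### 2.1 Evidence as a Penalized Clustering Criterion

The Fisher information for a vertex at log-position $t\in[\log x_-,\log x_+]$ is, up to a bounded term,
$$J(t)=\sum_{j=1}^n\frac{e^tx_j}{1-e^tx_j}.$$
Extend $J$ continuously to $\mathbb R$ by constants, and put $J_i=J(\theta_i)$. Then $J\asymp n$ and $\log J$ is Lipschitz. Define
$$W(\tau)=\frac12\sum_B\min_t\sum_{i\in B}J_i(\hat\theta_i-t)^2,\qquad \mathcal C(\tau)=W(\tau)+\frac12\sum_B\log(n|B|).$$

Let $\delta=1/\log n$, and call $\tau$ *narrow* if $|\theta_i-\theta_j|\le\delta$ whenever $i$ and $j$ share a block. The true membership and the partition into singletons are narrow. On an ER graph every membership is narrow.

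**Theorem 2.1.** *With high probability the following hold simultaneously. Uniformly over narrow $\tau$,*
$$\hat\ell-\log E_\tau=(1+o(1))\,\mathcal C(\tau).$$
*For every other $\tau$, both $\hat\ell-\log E_\tau$ and $\mathcal C(\tau)$ are at least $cn/\log^2n$.*

The proof is in Appendix A.1. Maximizing the evidence is thus a weighted $K$-means problem on the line, in which a block $B$ costs $\frac12\log(n|B|)$.

### 2.2 The Laplace Approximation from ER to RDPG

Let $\hat t$ maximize $F_\tau$, and put
$$H_\tau=Z^\top H(Z\hat t)Z,\qquad \widetilde E_\tau=e^{F_\tau(\hat t)}(2\pi)^{K/2}(\det H_\tau)^{-1/2}.$$
This is the Laplace approximation on the log scale. Let $\check E_\tau$ be the Laplace approximation in the original coordinates $e^{t_B}$, which is the one WPP use.

Let $e,f$ range over the non-edges, that is, the pairs $i\le j$ with $A_{ij}=0$. For $e=ij$, let $m_e$ be the sum of the $i$th and $j$th standard basis vectors of $\mathbb R^n$. Set
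$$\Sigma=ZH_\tau^{-1}Z^\top,\qquad R_{ef}=m_e^\top\Sigma m_f,\qquad \psi_e^{(k)}=\psi^{(k)}(m_e^\top Z\hat t),\qquad b=\sum_e\psi^{(3)}_eR_{ee}m_e .$$
The Shun–McCullagh correction is
$$\varepsilon_\tau=-\frac18\sum_e\psi_e^{(4)}R_{ee}^2+\frac18b^\top\Sigma b+\frac1{12}\sum_{e,f}\psi_e^{(3)}\psi_f^{(3)}R_{ef}^3.$$
Finally, let $\kappa=K/n$ and $\sigma=n^{-1}\sum_B|B|^{-1}$, so that $\kappa^2\le\sigma\le\kappa$.

**Theorem 2.2.** *With high probability, uniformly over narrow $\tau$,*
$$\log E_\tau=\log\widetilde E_\tau+\varepsilon_\tau+O(n^{-1/3})=\log\check E_\tau+O(\sigma+n^{-1/3}).$$
*If the graph is ER$(p)$ with $p=1-q\in(0,1)$ fixed, then with high probability, uniformly over all $\tau$,*
$$\log\frac{E_\tau}{\check E_\tau}=\frac{1-13pq}{12pq}\,\sigma-\frac{1-pq}{4pq}\,\kappa^2+O(n^{-1/3}).$$

The proof is in Appendix A.2. Taking singleton blocks gives $E_{RDPG}$ up to a factor $1+o(1)$, from one concave maximization and some explicit sums. At $p=1/2$ the last expression is $-\frac34(\sigma+\kappa^2)+o(1)$. It tends to zero exactly when $K=o(n)$, and it tends to $-3/2$ for the RDPG.

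## 3 Model Selection over All Memberships

### 3.1 The Selected Number of Blocks

Let $\hat\tau$ be any membership of largest evidence, and let $\hat K$ be its number of blocks. Each $\hat\theta_i$ is approximately normal with mean $\theta_i$ and variance $1/J_i$. With $\varphi$ the standard normal density, define
$$\lambda(t)=\sum_{i=1}^n\sqrt{J_i}\,\varphi\big(\sqrt{J_i}(t-\theta_i)\big),\qquad L(t)=\log(n+n\lambda(t)).$$

Heuristically, blocks of width $h$ near $t$ cost $J\lambda h^2/24+\log(n\lambda h)/(2h)$ per unit length, which is least at $h\approx(4L/(J\lambda))^{1/3}$. This suggests the following values for the number of blocks and the total cost:
$$K_n=\int_{\mathbb R}\Big(\frac{J\lambda}{4L}\Big)^{1/3}dt,\qquad G_n=\frac12\int_{\mathbb R}L\Big(\frac{J\lambda}{4L}\Big)^{1/3}dt.$$
Let $\nu_m$ be the number of $\theta_i$ in the bin $[m/\sqrt n,(m+1)/\sqrt n)$.

**Theorem 3.1.** *Suppose that, for some fixed $\gamma>0$, every $x_i$ has at least $n^\gamma$ of the $x_j$ within distance $n^{-1/2}$. Then $\hat\tau$ is narrow with high probability, and*
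$$\frac{\hat K}{K_n}\overset p\to1,\qquad \frac{\hat\ell-\log E_{\hat\tau}}{G_n}\overset p\to1.$$
*Moreover,*
$$K_n\asymp\sum_m\Big(\frac{\nu_m}{\log n}\Big)^{1/3},\tag{1}$$
*so that $c(n/\log n)^{1/3}\le K_n\le C(n^2/\log n)^{1/3}$.*

The proof is in Appendix A.3. In Appendix A.4 we evaluate $K_n$ in three cases.

**Theorem 3.2.**

*(a) Suppose the truth is a rank-1 SBM with fixed distinct positions and limiting block proportions $\omega_1,\dots,\omega_{K_0}>0$. The case $K_0=1$ is ER. Let $\tau_0$ be the true membership. Then*
$$\hat K=(1+o_p(1))\Big(\frac{3\sqrt3\,\pi n}{5\log n}\Big)^{1/3}\sum_{k=1}^{K_0}\omega_k^{1/3},\qquad \log\frac{E_{\hat\tau}}{E_{\tau_0}}=\Big(\frac12+o_p(1)\Big)n.$$

*(b) Suppose the $x_i$ are i.i.d. with a continuous positive density $f$ on $[x_-,x_+]$, and let $\mathcal I(x)=\int\frac{y f(y)}{x(1-xy)}\,dy$. Then*
$$\hat K=(1+o_p(1))\Big(\frac{n^2}{8\log n}\Big)^{1/3}\int(f\mathcal I)^{1/3}dx,\qquad \log\frac{E_{\hat\tau}}{E_{RDPG}}=\Big(\frac12+o_p(1)\Big)n\log n.$$

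*(c) Suppose the $x_i$ are i.i.d. from a law $\mu$ on $[x_-,x_+]$. Suppose also that, for some $\alpha\in(0,1]$, we have $\mu([x-r,x+r])\asymp r^\alpha$ for all $x$ in the support of $\mu$ and all $0<r\le1$. Then $\hat K\asymp(n^{1+\alpha}/\log n)^{1/3}$ with high probability.*

The answer in (a) does not involve the edge probabilities, because the selected blocks quantize the standardized estimation errors. In (b) they quantize the latent distribution itself, and the true model loses for having too many parameters. Cantor measures in (c) produce every exponent between $1/3$ and $2/3$.

### 3.2 A Fixed Number of Spectrally Estimated Blocks

The failure to select ER does not require an exhaustive search. Let $d_K$ be the least mean squared error of a $K$-level quantizer of a standard normal variable, so that $d_1=1$ and $d_2=1-2/\pi$.

**Theorem 3.3.** *Let the graph be ER$(p)$, with $p\in(0,1)$ and $K\ge2$ fixed. Let $\tau$ be either the $K$-block membership of largest evidence or an optimal $K$-means clustering of the one-dimensional adjacency spectral embedding. Then*
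$$\frac1n\log\frac{E_\tau}{E_{ER}}\overset p\to\frac{1-d_K}2.$$
*For $K=2$ the limit is $1/\pi$. The same holds with $\check E_\tau$ in place of $E_\tau$.*

The proof is in Appendix A.5. The second choice of $\tau$ is the procedure in Section 3.4 of WPP. Their simulations usually select ER when it is true, as one expects for a membership fixed in advance. With spectrally estimated memberships this cannot persist as $n$ grows.

## 4 Discussion

When all memberships compete, the evidence selects between $n^{1/3}$ and $n^{2/3}$ blocks, up to logarithms. It recovers neither a true finite blockmodel nor a true RDPG. The Laplace approximation is not responsible, since its error in the log-evidence is bounded over all narrow memberships. Comparisons among a few memberships given in advance, such as the anatomical ones in WPP's connectome study, are unaffected.

WPP suggest approximating $E_{RDPG}$ by the evidence of an SBM with many blocks. Theorem 3.2(b) shows that a fitted SBM can overshoot on the log scale by about $\frac12n\log n$, and Theorem 2.2 makes the substitution unnecessary.

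On an ER graph, charging for the labels restores the right answer. Indeed, $\log E_\tau\le\hat\ell=\log E_{ER}+(\frac12+o_p(1))n$ for all $\tau$, and $\log2>\frac12$. Hence ER maximizes $\log E_\tau-n\log K$ with high probability.

Our results are asymptotic, and the approach of $\hat K/K_n$ to 1 may be only logarithmically fast. We have not treated sparse graphs, positions approaching 0 or 1, or higher rank. In higher rank the log-likelihood loses the concavity on which our proofs rely.

## A Proofs of Theorems

The proofs use three lemmas, which are stated and proved in A.6. Unmarked norms are Euclidean or operator norms. We write
$$\eta_0=\sqrt{\frac{\log n}n},\qquad D=\operatorname{diag}(J_i),\qquad S_{ij}=\frac{x_ix_j}{1-x_ix_j}.$$
The score $g=\nabla\ell(\theta)$, its standardization and the linearized estimate are
$$g_i=\sum_j(1+\mathbb 1_{i=j})\frac{A_{ij}-x_ix_j}{1-x_ix_j},\qquad z_i=\frac{g_i}{\sqrt{J_i}},\qquad Y_i=\theta_i+\frac{g_i}{J_i}.$$
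Sections A.1 and A.2 are deterministic on the event of Lemma 1.

### A.1 Proof of Theorem 2.1

*Upper bound on the evidence.* Since $\nabla\ell(\hat\theta)=0$, the difference $\hat\ell-\ell(\hat\theta+\xi)$ is a sum over non-edges $ij$ of convex functions of $\xi_i+\xi_j$, each with minimum 0 at 0.

Let $\bar\xi$ be $\xi$ with each coordinate clipped to $[-2\delta,2\delta]$. Clipping is odd, nondecreasing and 1-Lipschitz, so $\bar\xi_i+\bar\xi_j$ lies between 0 and $\xi_i+\xi_j$. By Lemma 1(i), throughout the parameter space,
$$\hat\ell-\ell(\hat\theta+\xi)\ \ge\ \hat\ell-\ell(\hat\theta+\bar\xi)\ \ge\ (1-C\delta)Q(\xi),\qquad Q(\xi)=\frac12\sum_iJ_i\min(\xi_i^2,4\delta^2).\tag{2}$$

Take $\xi=Zt-\hat\theta$. If $\tau$ is not narrow, some block contains two values $\hat\theta_i$ at distance at least $\delta/2$. Then $\|\xi\|_\infty\ge\delta/4$ for every $t$. Both $W(\tau)$ and $Q(\xi)$ are therefore at least $cn\delta^2$. As the prior has mass 1, this proves the second assertion.

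If $\tau$ is narrow, the $\hat\theta_i$ in each block lie in an interval of length $2\delta$. Projecting $t_B$ onto that interval does not increase $Q$ and makes the truncation inactive. Hence $Q\ge W(\tau)$, and the lower bound in (2) is at least $(1-(C+1)\delta)W(\tau)+\delta Q$. By Hölder's inequality, the factor of $\int e^{-\delta Q}\prod_B\rho(t_B)\,dt$ belonging to block $B$ is at most
$$\max_{i\in B}\int e^{-c\delta n|B|\min\{(t-\hat\theta_i)^2,\,4\delta^2\}}\rho(t)\,dt\le C(\delta^3n|B|)^{-1/2}.$$
Thus $\hat\ell-\log E_\tau\ge(1-C\delta)\mathcal C(\tau)-CK\log\log n$. This suffices, because $K\le2\mathcal C(\tau)/\log n$.

*Lower bound on the evidence.* Let $\tau$ be narrow. Let $\bar t_B$ be the $J_i$-weighted mean of the $\hat\theta_i$ in $B$, and put $\xi=Z\bar t-\hat\theta$. Then
$$\|\xi\|_\infty\le2\delta,\qquad \xi^\top D\xi=2W(\tau),\qquad \sum_{j\in B}J_j\xi_j=0\ \text{ for each }B.$$
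For fixed $i$, the ratio $S_{ij}/J_j$ varies by at most $C\delta/n$ as $j$ runs through a block. Hence $|(S\xi)_i|\le C\delta\|\xi\|_1$, and
$$\xi^\top S\xi\le C\delta n\|\xi\|^2\le C\delta W(\tau).$$

Now restrict the integral to $t=\bar t+\zeta$ with $|\zeta_B|\le(n|B|)^{-1/2}$. There $\|Z\zeta\|^2\le K/n$, so Taylor's theorem and Lemma 1(i) give
$$\hat\ell-\ell(Zt)\le\Big(\sqrt{(1+C\delta)W(\tau)}+C\sqrt K\Big)^2=W(\tau)+o(\mathcal C(\tau)).$$
This box has prior mass at least $c^K\prod_B(n|B|)^{-1/2}$, which completes the proof. ∎

### A.2 Proof of Theorem 2.2

By Lemma 1(ii), $\hat t$ exists and $\|Z\hat t-\theta\|_\infty\le C\delta$. Let $P$ be the orthogonal projection onto the column space of $Z$. Put $y_i=P_{ii}$, the reciprocal of the size of the block containing $i$. Then $\sum y_i=n\kappa$ and $\|y\|^2=n\sigma$. Lemma 1(i) gives $\Sigma\preceq(C/n)P$, and so
$$R_{ee}\le\frac Cn(y_i+y_j)\ \text{ for }e=ij,\qquad \sum_eR_{ee}^2\le C\sigma,\qquad \|b\|^2\le Cn\sigma.\tag{3}$$

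*Step 1: a modified integral.* Write $t=\hat t+\zeta$ with $\zeta=H_\tau^{-1/2}X$. Put $v_e=H_\tau^{-1/2}Z^\top m_e$ and $T_e=v_e^\top X$. Since $\sum_e\psi_e^{(2)}v_ev_e^\top=I$ and $\psi_e^{(2)}\asymp1$,
$$\sum_ev_ev_e^\top\preceq CI,\qquad \Big\|\sum_ea_ev_e\Big\|^2\le C\sum_ea_e^2\quad\text{for all real }a_e.\tag{4}$$

Define $r_e$ by $r_e(0)=r_e'(0)=0$ and
$$r_e''(s)=\psi''(m_e^\top Z\hat t+\bar s)-\psi_e^{(2)},$$
where $\bar s$ is $s$ clipped to $[-n^{-1/3},n^{-1/3}]$. Let $r(X)=\sum_er_e(T_e)$. By (4), $\|\nabla^2r\|\le Cn^{-1/3}$ everywhere. On the symmetric convex set $\Omega=\{X:\|\zeta\|_\infty\le n^{-1/3}/2\}$ we have exactly
$$F_\tau(t)=F_\tau(\hat t)-\tfrac12\|X\|^2-r(X).\tag{5}$$

Let $X$ be standard normal, so that $\operatorname{Cov}(T_e,T_f)=R_{ef}$. By (3), the event $|T_e|>n^{-1/3}$ has probability at most $2e^{-cn^{1/3}}$. Taylor expansion off this event gives
$$\mathbb E\,r_e(T_e)=\tfrac18\psi_e^{(4)}R_{ee}^2+O(n^{-5/2}),\qquad \mathbb E\big(r_e'(T_e)-\tfrac12\psi_e^{(3)}T_e^2\big)^2=O(n^{-3}).$$

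Put $r_3=\frac16\sum_e\psi_e^{(3)}T_e^3$. The Gaussian Poincaré inequality, with (3) and (4), gives $\operatorname{Var}(r-r_3)\le C/n$ and $\operatorname{Var}r_3\le C\sigma$. Since $\operatorname{Cov}(T_e^3,T_f^3)=9R_{ee}R_{ef}R_{ff}+6R_{ef}^3$, the last two terms of $\varepsilon_\tau$ sum to $\frac12\operatorname{Var}r_3$. Lemma 3 now yields
$$\log\mathbb Ee^{-r}=\varepsilon_\tau+O(n^{-1/3}),\qquad |\varepsilon_\tau|\le C\sigma.\tag{6}$$

*Step 2: removing the modification.* Let $\tilde\mu$ have density proportional to $e^{-\|X\|^2/2-r(X)}$. Apply Lemma 3 to $r-s\zeta_B$ and to $r$. For every real $s$ this gives
$$\log\mathbb E_{\tilde\mu}e^{s\zeta_B}\le\operatorname{Var}(r-s\zeta_B)\le C+Cs^2/n.$$
Chernoff's bound and a union bound show that $\tilde\mu(\Omega/3)\ge1-\epsilon$, where $\epsilon=Cne^{-cn^{1/3}}$.

Let $\mu$ be the true posterior law of $X$. It is log-concave, and (5) gives $\mu(\Omega)/\mu(\Omega/3)\le1+2\epsilon$. We use the following inequality (Lovász and Simonovits, 1993; Guédon, 1999): for a log-concave probability measure $\mu$, a symmetric convex set $V$ and $s\ge1$,
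$$1-\mu(sV)\le(1-\mu(V))^{(s+1)/2}.$$
With $V=\Omega/3$ and $s=3$ it gives $\mu(\Omega)/\mu(V)\ge2-\mu(V)$. Hence $\mu(\Omega)\ge\mu(V)\ge1-2\epsilon$. By (5),
$$E_\tau/\widetilde E_\tau=\mathbb Ee^{-r}\cdot\tilde\mu(\Omega)/\mu(\Omega),$$
and (6) proves the first equality of the theorem.

*Step 3: the original coordinates.* For $a\in[1,2]$, let $t(a)$ maximize $\ell(Zt)+a\mathbf 1^\top t$. It exists by Lemma 1(ii). In this step we evaluate $H_\tau$, $\Sigma$ and $b$ at $t(a)$, where (3) remains valid. Set
$$\Lambda(a)=F_\tau(t(a))-\tfrac12\log\det\big(H_\tau/(2\pi)\big).$$

Clearly $\Lambda(2)=\log\widetilde E_\tau$. The posterior mode in the original coordinates is $e^{t(1)}$, and transforming the Hessian at this stationary point gives $\Lambda(1)=\log\check E_\tau$. Since $t'(a)=H_\tau^{-1}\mathbf 1$ and $\mathbf 1=Z^\top y$,
$$\Lambda'(a)=(2-a)\,y^\top\Sigma y-\tfrac12b^\top\Sigma y.\tag{7}$$
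This is $O(\sigma)$ by (3), which proves the second equality.

*Step 4: the constants for ER.* Here Lemma 1(ii) applies with $\eta=\eta_0$. Put $a_3=(1+p)/q$ and $a_4=(1+4p+p^2)/q^2$. Uniformly in $\tau$ and $a$, we have $\psi_e^{(k)}=a_kp/q^2+O(\eta_0)$ for $k=3,4$. Also $D+S=(p/q)(nI+\mathbf 1\mathbf 1^\top)$ and $P\mathbf 1=\mathbf 1$, so in operator norm
$$\Sigma=\frac q{pn}\Big(P-\frac{\mathbf 1\mathbf 1^\top}{2n}+O(\eta_0)\Big).$$
In particular $R_{ef}=R^0_{ef}+O(\eta_0/n)$, where $R^0_{ef}=\frac q{pn}m_e^\top Pm_f$.

For $e=ij$ we have $m_e^\top Pm_e=y_i+y_j+2P_{ij}$. The entries of $P$ are nonnegative, its rows sum to 1, and $\|A-p\mathbf 1\mathbf 1^\top\|\le Cn\eta_0$. It follows that $\|b-a_3(y+\kappa\mathbf 1)\|\le C\eta_0\sqrt n$. It also follows that, with errors $O(\eta_0)$,
$$\sum_e\psi_e^{(4)}R_{ee}^2=\frac qpa_4(\sigma+\kappa^2),\qquad b^\top\Sigma b=\frac qpa_3^2(\sigma+\kappa^2),$$
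$$y^\top\Sigma y=\frac qp\Big(\sigma-\frac{\kappa^2}2\Big),\qquad b^\top\Sigma y=\frac qpa_3\sigma.$$

For the sum of cubes, (4) gives $\sum_{e,f}R_{ef}^2\le C\sum_eR_{ee}\le Cn$. Likewise $\sum_{e,f}(R_{ef}^0)^2\le C\sum_{i,k}P_{ik}^2\le Cn$. Replacing $R$ by $R^0$, and $\psi_e^{(3)}$ by its limit, therefore costs $O(\eta_0)$.

For $e=ij$ and $f=kl$, expand $(P_{ik}+P_{il}+P_{jk}+P_{jl})^3$. Each mixed monomial sums to $O(n^2)$, because the rows and columns of $P$ sum to 1. Every vertex meets $qn(1+O(\eta_0))$ non-edges, so the pure cubes sum to
$$(1+O(\eta_0))\,q^2n^2\sum_{i,k}P_{ik}^3=(1+O(\eta_0))\,q^2n^3\sigma.$$
Thus $\sum_{e,f}\psi_e^{(3)}\psi_f^{(3)}R_{ef}^3=(q/p)a_3^2\sigma+O(\eta_0)$.

Substituting into $\varepsilon_\tau$ and integrating (7), we obtain, with errors $O(\eta_0)$,
$$\varepsilon_\tau=\frac{1-pq}{12pq}\sigma-\frac{\kappa^2}{4q},\qquad \Lambda(2)-\Lambda(1)=-\sigma-\frac{q\kappa^2}{4p}.$$
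Their sum is the stated expression. ∎

### A.3 Proof of Theorem 3.1

*Step 1: orders of magnitude.* For large $n$ we have $\log n\le L\le3\log n$. For $t$ in the $m$th bin,
$$c\sqrt n\,\nu_m\le\lambda(t)\le C\sqrt n\sum_{m'}\nu_{m'}e^{-c(m-m')^2}.\tag{8}$$
Subadditivity of the cube root gives (1). The stated range follows because $\sum\nu_m=n$ and the number $M$ of occupied bins is $O(\sqrt n)$. By hypothesis, each occupied bin is within a bounded number of bins of one with $\nu_m\ge cn^\gamma$. Hence
$$K_n\ge cMn^{\gamma/3}(\log n)^{-1/3}.\tag{9}$$

To identify the number of blocks we perturb their cost. Fix $s$ with $|s|\le1/10$, and define
$$\mathcal C_s(\tau)=\sum_B\Big\{\frac12\min_t\sum_{i\in B}J(Y_i)(Y_i-t)^2+\frac12\log(n|B|)+s\log n\Big\},$$
$$\Pi=\frac L3+s\log n,\qquad h=\Big(\frac{12\Pi}{J\lambda}\Big)^{1/3},\qquad G(s)=\frac32\int\frac\Pi h\,dt.$$
Since $\Pi\asymp\log n$, differentiation under the integral gives
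$$G(0)=G_n,\qquad G(s)\asymp K_n\log n,\qquad G(s)-G(0)=(s+O(s^2))K_n\log n.\tag{10}$$
Steps 2–4 prove that
$$\min_\tau\mathcal C_s(\tau)=(1+o_p(1))G(s).\tag{11}$$

*Step 2: windows.* Cut $\mathbb R$ into windows of length $w=n^{-1/2}/\log n$. Call a window *near* if it is within $C_0\eta_0$ of some $\theta_i$. For a large constant $C_0$, the other windows contribute $o(1)$ to $G(s)$. By Hoeffding's inequality they contain some $Y_i$ with probability only $O(n^{-5})$.

Call a near window *heavy* if $\lambda\ge\sqrt n\log^5n$ at its midpoint, and *light* otherwise. There are $O(M\log^{3/2}n)$ near windows, and each light one contributes $O(\log^2n)$ to $G(s)$. By (9), the light windows contribute $o(K_n)$ in total.

By Lemma 2, the functions $J,\lambda,\Pi,h$ are constant up to a factor $1+o(1)$ on a heavy window and its neighbors. Below we use their midpoint values. Uniformly over heavy windows,
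$$cn^{-5/6}\le h=o(w),\qquad \lambda h\ge c\log^{11/3}n,\qquad \tfrac12\log(n\lambda h)=\tfrac13L+O(\log\log n).\tag{12}$$

Cut each heavy window into $\lceil w/h\rceil$ equal *segments*, and each segment into $\lceil\log n\rceil$ equal *cells*. A cell $I$ has $|I|\ge n^{-0.9}$ and $\lambda|I|\to\infty$. Let $N_I$ be the number of $Y_i$ in $I$. The two moment estimates of Lemma 2 give, uniformly,
$$\mathbb E\big|N_I-\lambda|I|\big|=o(\lambda|I|).\tag{13}$$

*Step 3: an upper bound in expectation.* Form one block from the $Y_i$ in each nonempty segment and one from those in each nonempty light window. Make any remaining vertices singletons.

Center the block of a segment at the segment's midpoint. By (12), (13) and Jensen's inequality for the logarithm, its expected cost is at most
$$(1+o(1))\Big(\frac{J\lambda h^3}{24}+\Pi\Big)=(1+o(1))\frac32\Pi.$$
A light window holds $O(\log^4n)$ points in expectation, by Lemma 2. Its expected cost is therefore $O(nw^2\log^4n+\log n)=O(\log^2n)$. Summing gives
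$$\mathbb E\min_\tau\mathcal C_s(\tau)\le(1+o(1))G(s).\tag{14}$$

*Step 4: a lower bound for all memberships.* We assign prices to the points, as in the dual of the facility location problem (see Ahn et al., 1988). In each cell $I$, mark $\min(N_I,\lfloor\lambda|I|\rfloor)$ of the points. Give each marked point the price $\chi_i=Jh^2/8$, and give all other points the price 0. Since $\lambda Jh^2/8=3\Pi/(2h)$, (13) shows that $\sum_i\chi_i=(1+o_p(1))G(s)$.

We claim that, uniformly over nonempty vertex sets $B$ and real $t$,
$$\sum_{i\in B}\Big(\chi_i-\frac12J(Y_i)(Y_i-t)^2\Big)_+\le(1+o(1))\Big(\frac12\log(n|B|)+s\log n\Big).\tag{15}$$
Positive terms come from marked points at distance $o(w)$ from $t$. These lie in one heavy window or in two adjacent ones, so they share the same $J,\lambda,\Pi,h$ up to factors $1+o(1)$. There are two cases.

If $|B|<\lambda h/\log n$, the left side of (15) is at most $C|B|Jh^2=O(1)$. The bracket on the right is at least $0.4\log n$.

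If $|B|\ge\lambda h/\log n$, the bracket on the right is at least $\Pi-O(\log\log n)$, by (12). Each cell has length $o(h)$ and holds at most $\lambda|I|$ marked points. The left side is therefore at most
$$(1+o(1))\,\lambda\int\Big(\frac{Jh^2}8-\frac{Jv^2}2\Big)_+dv=(1+o(1))\frac{J\lambda h^3}{12}=(1+o(1))\Pi.$$

This proves (15). Summing it over the blocks of any $\tau$, each with its optimal center, gives $\sum_i\chi_i\le(1+o(1))\mathcal C_s(\tau)$. The nonnegative variable $\min_\tau\mathcal C_s(\tau)/G(s)$ is thus at least $1-o_p(1)$, and by (14) its mean is at most $1+o(1)$. This proves (11).

*Step 5: returning to the evidence.* By Lemma 1, with high probability $J(Y_i)/J_i\to1$ uniformly and $\sum_iJ_i(\hat\theta_i-Y_i)^2\le C\log^2n$. The square root of a weighted within-block sum of squares is a seminorm of the points. Hence, uniformly in $\tau$,
$$\mathcal C(\tau)=(1+o(1))\mathcal C_0(\tau)+O(\log^3n).$$

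We have $\log^3n\ll G_n\ll n/\log^2n$. By Theorem 2.1 and (11), a minimizer of $\mathcal C_0$ is narrow with high probability and has log-evidence $\hat\ell-(1+o_p(1))G_n$. The evidence of $\hat\tau$ is at least as large. So $\hat\tau$ is also narrow, and both $\hat\ell-\log E_{\hat\tau}$ and $\mathcal C_0(\hat\tau)$ equal $(1+o_p(1))G_n$.

Finally, $\mathcal C_0(\hat\tau)+s\hat K\log n\ge\min_\tau\mathcal C_s(\tau)$. By (10) and (11),
$$s\hat K\ge(s-Cs^2-o_p(1))K_n.$$
Taking $s$ arbitrarily small, of either sign, gives $\hat K/K_n\overset p\to1$. ∎

### A.4 Proof of Theorem 3.2

(a) The hypothesis of Theorem 3.1 clearly holds. Near the $k$th true log-position $\vartheta$, substitute $v=\sqrt{J(\vartheta)}\,(t-\vartheta)$. For bounded $v$,
$$\lambda\sim n\omega_k\sqrt{J(\vartheta)}\,\varphi(v),\qquad L\sim\tfrac52\log n.$$
Dominated convergence, justified by (8), gives
$$K_n\sim\Big(\frac n{10\log n}\Big)^{1/3}\sum_k\omega_k^{1/3}\int\varphi^{1/3},\qquad\text{where }\Big(\int\varphi^{1/3}\Big)^3=6\sqrt3\,\pi.$$
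By Lemma 1(iii) and the last assertion of Lemma 2, $\mathcal C(\tau_0)=(\frac12+o_p(1))n$. Since $G_n=o(n)$, Theorem 2.1 gives the Bayes factor.

In (b) and (c), Chernoff's bound shows that the hypothesis of Theorem 3.1 holds with high probability for $\gamma=1/3$. We apply that theorem conditionally on the positions.

(b) By Chernoff's bound, with high probability every window inside $(\log x_-,\log x_+)$ contains $1+o(1)$ times its expected number of the $\theta_i$, and $\max_m\nu_m\le C\sqrt n$. Put $x=e^t$. Uniformly on compact subsets of that interval, in probability,
$$\lambda/n\to xf(x),\qquad J/n\to x^2\mathcal I(x),\qquad L/\log n\to2.$$
The bound (8) controls the rest of the integral. Substituting $dt=dx/x$ gives the formula for $\hat K$. The partition into singletons has $\mathcal C=\frac12n\log n$, which gives the Bayes factor.

(c) The number of bins that meet the support has order $n^{\alpha/2}$. With high probability each has $\nu_m\le Cn^{1-\alpha/2}$, and each is equal or adjacent to a bin with $\nu_m\ge cn^{1-\alpha/2}$. Now apply (1). ∎

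### A.5 Proof of Theorem 3.3

Every membership is narrow, and $J_i=np/q$ for all $i$. Let $P_\tau$ be the projection onto vectors that are constant on the blocks of $\tau$. Lemma 2 gives $\|z\|^2=n+o_p(n)$ and $\sum_iz_i=o_p(n)$. By Theorem 2.1 and Lemma 1(iii), uniformly over $K$-block memberships,
$$\log(E_\tau/E_{ER})=\tfrac12n-\tfrac12\|(I-P_\tau)z\|^2+o_p(n).$$

The least root mean squared error of a $K$-level quantizer is 1-Lipschitz in the quadratic Wasserstein distance. Lemma 2 therefore gives $\min_\tau\|(I-P_\tau)z\|^2=nd_K+o_p(n)$. This settles the case of the largest evidence.

For the spectral case, write $A=p\mathbf 1\mathbf 1^\top+\Xi$, where $\|\Xi\|\le Cn\eta_0$. The leading eigenvalue satisfies $\lambda_1\sim np$. The leading eigenvector, and hence the embedding, is proportional to
$$\lambda_1(I-\Xi/\lambda_1)^{-1}\mathbf 1=\lambda_1\mathbf 1+\Xi\mathbf 1+r,\qquad \|r\|\le C\|\Xi\|^2\sqrt n/\lambda_1\le C\sqrt n\log n.$$
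Each coordinate of $\Xi\mathbf 1-\sqrt{npq}\,z$ is $O(1)$. After a shift and a rescaling, the embedding is therefore within Euclidean distance $C\log n$ of $z$. Its optimal $K$-means clustering thus also has $\|(I-P_\tau)z\|^2=nd_K+o_p(n)$.

The assertion about $\check E_\tau$ follows from Theorem 2.2. ∎

### A.6 Lemmas Used in A.1–A.5

The first lemma includes an analogue of the uniform consistency theorem of Chatterjee, Diaconis and Sly (2011) for the $\beta$-model.

**Lemma 1.** *There is a constant $c_0>0$ such that the following hold with high probability.*

*(i) We have $\|g\|_\infty+\|A-xx^\top\|\le Cn\eta_0$ and $S\succeq0$. If $\eta\in[\eta_0,c_0]$ and $\|u-\theta\|_\infty\le\eta$, then*
$$\|H(u)-D-S\|\le Cn\eta,\qquad cnI\preceq H(u)\preceq CnI.$$

*(ii) Let $\tau$ be any membership, $a\in[0,2]$ and $\eta\in[\eta_0,\delta]$. If $\|Zt^0-\theta\|_\infty\le\eta$, then $\ell(Zt)+a\mathbf 1^\top t$ has a unique maximizer. It is a stationary point, and it lies within $C\eta$ of $t^0$ in the supremum norm.*

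*(iii) We have $\|\hat\theta-\theta\|_\infty\le C\eta_0$ and $\|\hat\theta-Y\|\le Cn^{-1/2}\log n$.*

*Proof.* (i) The expansion $S_{ij}=\sum_{k\ge1}x_i^kx_j^k$ shows that $S\succeq0$. We have
$$\xi^\top H(u)\xi=\sum_{i\le j}(1-A_{ij})\psi''(u_i+u_j)(\xi_i+\xi_j)^2,\qquad \psi''(t)=\frac{e^t}{(1-e^t)^2}.$$
Hence $\mathbb EH(\theta)=D+S+2\operatorname{diag}(S_{ii})$ and $\|H(u)-H(\theta)\|\le Cn\eta$. Hoeffding's inequality bounds $g$. The matrix Bernstein inequality bounds $\|A-xx^\top\|$ and $\|H(\theta)-\mathbb EH(\theta)\|$ by $C\sqrt{n\log n}$. The last assertion follows for small $c_0$.

(ii) Let $t^0+\zeta$ maximize the function over the box $\|\zeta\|_\infty\le c_0/2$. The rows of $H$ have absolute sums $O(n)$, so the gradient $\Gamma$ at $t^0$ satisfies $|\Gamma_B|\le Cn|B|\eta$. The gradient at $t^0+\zeta$ is $\Gamma-\bar H\zeta$, where $\bar H$ is the average of $Z^\top HZ$ along the segment. This matrix satisfies
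$$\bar H\succeq cn\operatorname{diag}(|B|),\qquad |\bar H_{BB'}|\le C|B||B'|\quad(B\ne B').$$

Optimality on the box gives $\zeta_B(\Gamma-\bar H\zeta)_B\ge0$ for every $B$. Summing these inequalities and using Cauchy–Schwarz,
$$c\Big(\sum_B|B||\zeta_B|\Big)^2\le cn\sum_B|B|\zeta_B^2\le\zeta^\top\Gamma\le Cn\eta\sum_B|B||\zeta_B|.$$
Hence $\sum_B|B||\zeta_B|\le Cn\eta$. The inequality for a single $B$ now gives
$$cn|B||\zeta_B|\le|\Gamma_B|+C|B|\sum_{B'}|B'||\zeta_{B'}|\le Cn|B|\eta.$$
So $\|\zeta\|_\infty\le C\eta$, and $t^0+\zeta$ is interior to the box. A nondegenerate stationary point of a concave function is its unique maximizer.

(iii) The first bound is (ii) with singleton blocks, $a=0$ and $t^0=\theta$. In that case $\bar H(\hat\theta-\theta)=g$, so
$$\hat\theta-Y=-\bar H^{-1}\big\{SD^{-1}g+(\bar H-D-S)D^{-1}g\big\}.$$
Each coordinate of $SD^{-1}g$ is a sum of $O(n^2)$ independent centered terms of size $O(1/n)$. By Hoeffding's inequality, $\|SD^{-1}g\|\le C\sqrt{n\log n}$ with high probability. By (i), the second term in braces has norm at most $C\sqrt n\log n$, and $\|\bar H^{-1}\|\le C/n$. ∎

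**Lemma 2.** *Let $w=n^{-1/2}/\log n$. Uniformly for $|t-t'|\le2w$,*
$$\lambda(t')=(1+o(1))\lambda(t)+O(n^{-10}).$$
*Uniformly over intervals $I$ with $n^{-0.9}\le|I|\le w$, the number $N_I$ of $Y_i$ in $I$ satisfies*
$$\mathbb EN_I=(1+o(1))\int_I\lambda+O(n^{-10}),\qquad \mathbb EN_I(N_I-1)\le\Big((1+o(1))\int_I\lambda+O(n^{-10})\Big)^2.$$
*Over any deterministic set of vertices whose size tends to infinity, the empirical law of the $z_i$ converges in probability to $N(0,1)$ in quadratic Wasserstein distance.*

*Proof.* For $j\ne i$, let $z_i^{j}$ be the sum defining $g_i$ with the $j$th term deleted, divided by its standard deviation. The terms are bounded and the variance of that sum is $J_i+O(1)$, so $|z_i-z_i^j|\le Cn^{-1/2}$. The variables $z_i^j$ and $z_j^i$ are independent.

We use Cramér's theorem in the form due to Feller (1943). If $V$ is a standardized sum of independent, centered, uniformly bounded variables with total variance of order $n$, then
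$$\mathbb P(\pm V>v)=(1-\Phi(v))\big(1+O((1+v^3)/\sqrt n)\big),\qquad 0\le v\le6\sqrt{\log n}.$$
Thus the distribution function of $z_i^j$ is $\Phi(v)+O(\varphi(v)n^{-1/2}\log^{3/2}n)$ for $|v|\le6\sqrt{\log n}$.

The event $Y_i\in I$ says that $z_i$ lies in an interval $I_i$ of length between $cn^{-0.4}$ and $C/\log n$. Suppose first that $I_i$ meets $[-5\sqrt{\log n},5\sqrt{\log n}]$. Then $\varphi$ is constant on $I_i$ up to a factor $1+o(1)$. So the probability that $z_i^j$ lies in $I_i$, enlarged or shrunk by $Cn^{-1/2}$, is $(1+o(1))\int_{I_i}\varphi$. If $I_i$ misses that range, both this probability and $\int_{I_i}\varphi$ are $O(n^{-12})$.

Summing over $i$ gives the first moment. Summing over $i\ne j$, and using the independence of $z_i^j$ and $z_j^i$, gives the second. The same two cases, applied to each term of $\lambda$, give the first assertion of the lemma.

For the last assertion, let $f$ be bounded and Lipschitz, or let $f(v)=v^2$. Then $\mathbb Ef(z_i)\to\int f\varphi$ uniformly in $i$. The $z_i$ have bounded fourth moments, and comparison with $z_i^j$ and $z_j^i$ gives $\operatorname{Cov}(f(z_i),f(z_j))=o(1)$ uniformly for $i\ne j$. Chebyshev's inequality yields weak convergence together with convergence of second moments. ∎

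**Lemma 3.** *Let $X$ be a standard normal vector, and let $r$ be a $C^2$ function with $\|\nabla^2r\|\le\beta\le1/4$ everywhere. Then*
$$\frac{\operatorname{Var}r(X)}{2(1+\beta)}\le\log\mathbb Ee^{-r(X)}+\mathbb Er(X)\le\frac{\operatorname{Var}r(X)}{2(1-\beta)}.$$

*Proof.* Realize $X$ as a Brownian motion at time 1, with filtration $(\mathcal F_t)$. The formula of Boué and Dupuis (1998) states that
$$\log\mathbb Ee^{-r(X)}=\sup_u\mathbb E\Big[-r\Big(X+\int_0^1u_t\,dt\Big)-\frac12\int_0^1\|u_t\|^2dt\Big],$$
where $u$ ranges over adapted square-integrable processes. It holds whenever $r(X)$ and $e^{-r(X)}$ are square-integrable (Üstünel, 2014), as they are here.

By Taylor's theorem, $r(X+\int u_t\,dt)$ differs from $r(X)+\nabla r(X)^\top\int u_t\,dt$ by at most $\frac\beta2\int\|u_t\|^2dt$. Put $U_t=\mathbb E[\nabla r(X)\mid\mathcal F_t]$. The middle expression of the lemma then lies between the two values
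$$\sup_u\mathbb E\int_0^1\Big(-U_t^\top u_t-\frac{1\pm\beta}2\|u_t\|^2\Big)dt=\frac{\mathbb E\int_0^1\|U_t\|^2dt}{2(1\pm\beta)}.$$
By the Clark–Ocone formula and Itô's isometry, the numerator is $\operatorname{Var}r(X)$. ∎
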